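\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\dd{\,\mathrm{d}}
\def\OPT{\mathrm{OPT}}
\def\PTL{\mathrm{PTL}^p}
\def\PTLbl{\mathrm{PTL}^p_{\beta,\lambda}}
\def\TL{\mathrm{TL}^p}
\def\TV{\mathrm{TV}}
\def\id{\mathrm{id}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}

\title{Partial Transport $\mathrm{L}^p$ Distances: Short Proofs via Maximal Savings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial transport $\mathrm{L}^p$ distances compare multi-channel signals while allowing part of
each signal to remain unmatched. Liu et al.\ showed that, as the spatial weight varies, these
distances interpolate between a truncated $\mathrm{L}^p$ distance plus a total variation term
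and the partial transport cost between the distributions of the signals' values. In this paper,
we give a short proof of this theorem. We maximize the savings made by matching mass. One limit
is then an exchange of two suprema, and the other follows from a pointwise inequality built from
a Hahn decomposition. Neither limit needs an optimal plan or any compactness of the set of plans.
We also give direct proofs of the existence of optimal plans and of the metric property.
All the arguments apply to arbitrary Borel signals on finite measures.
\end{abstract}

\section{Introduction}

Two signals may differ in their values, in where those values occur, and in how much of each
signal has been observed. The partial transport $\mathrm{L}^p$ ($\PTL$) distance of Liu et
al.~\cite{liu} accounts for all three differences. A parameter $\beta$ sets the price of
displacement, and a parameter $\lambda$ sets the price of unmatched mass. The theory in
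\cite{liu} consists of three theorems: optimal plans exist, the optimal value defines a metric,
and this value has explicit limits as $\beta\to0$ and $\beta\to\infty$. The limit theorem has the
longest proof and is our main target. We prove the other two as well.

\textbf{Transport $\mathrm{L}^p$ Distances.}
The balanced distance $\TL$ is due to Garc\'ia Trillos and Slep\v{c}ev~\cite{gts}, who studied it
by lifting measures to the graphs of the signals. Thorpe et al.~\cite{thorpe} applied it to
signal analysis and stated its limits in the spatial weight.

\textbf{Optimal Partial Transport.}
Caffarelli and McCann~\cite{cm} reduced partial transport to balanced transport by adding a
reservoir point. Metric properties appear in the work of Piccoli and Rossi~\cite{pr}, Heinemann
et al.~\cite{hkm} and Bai et al.~\cite{bai}. The proofs of existence and of the metric property
in \cite{liu} lift the signals to their graphs and then invoke this theory.

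\textbf{Limits in the Spatial Weight.}
For constant signals on a finite space, the limit $\beta\to0$ is contained in
\cite[Theorem 2.2(ii)]{hkm}. An analogue for the Hellinger--Kantorovich distance is in
\cite[Section 7.7]{lms}, and continuity of transport values along monotone sequences of costs is
a classical part of duality theory~\cite{kellerer}. The only proof we know of for $\PTL$ is that
of \cite[Appendices B and D]{liu}. It establishes weak compactness of the partial plans, extracts
a limit of optimal plans, and shows that this limit lies on the diagonal. It then solves a second
minimization problem on the diagonal, and passes to the limit in the cost by approximating the
signals with continuous functions.\footnote{As printed, that proof takes plans that are optimal
for a purely spatial problem, whereas its last step needs plans that are optimal for $\PTL$.
Our comparison is with the argument after this is corrected.}

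\textbf{Contributions.}
We 1) replace all these steps by the single inequality \eqref{eq:key}, which bounds every plan at
once; 2) obtain the limit $\beta\to\infty$ without an optimal plan, including the identification
of the limiting problem, which is only indicated in \cite{liu}; and 3) prove existence and the
metric property with no reservoir point and no correspondence between plans and lifted plans.
We use only textbook measure theory, and no theorem about optimal transport.

Several ingredients are borrowed. Discarding pairs of cost at least $2\lambda$ is the observation
of \cite[Lemma 3.2]{bai}. A Hahn set is the classical certificate of optimality for a maximal
coupling, and we use a weighted version of it. Applying Lusin's theorem on product sets,
uniformly over measures with dominated marginals, is the idea behind the virtual continuity of
Vershik, Zatitskiy and Petrov~\cite{vzp}. Our triangle inequality treats moved and unmatched mass
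separately, as do \cite{pr,rsz}, but multiplies two kernels where those papers restrict two plans
to a common marginal. The argument for the empirical problem is the standard proof of the known
description of extreme doubly substochastic matrices~\cite{mirsky}.

\textbf{General Notations.}
Throughout, $p\in[1,\infty)$, $\beta,\lambda\in(0,\infty)$, and $\Omega\subseteq\R^d$ is nonempty
and closed. Both $\R^d$ and $\R^k$ carry a norm $\|\cdot\|$. We write $\mathcal{M}_+(X)$ for the
finite positive Borel measures on $X$, $|\mu|$ for total mass, $T_\#\mu$ for a push-forward, and
$\pi_1,\pi_2$ for the coordinate projections. Finiteness is implicit in \cite{liu}, whose
objective subtracts total masses. Also, $t_+=\max\{t,0\}$, and $\wedge$ denotes the minimum of
two numbers or of two measures.

\section{Background - Optimal Partial Transport}

For $\mu,\nu\in\mathcal{M}_+(X)$, the set of partial plans is
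\[
\Pi_\le(\mu,\nu)=\{\gamma\in\mathcal{M}_+(X^2):\pi_{1\#}\gamma\le\mu,\ \pi_{2\#}\gamma\le\nu\}.
\]
Given a Borel cost $c:X^2\to[0,\infty)$, set
\begin{equation}\label{eq:opt}
\OPT_{\lambda,c}(\mu,\nu)=\inf_{\gamma\in\Pi_\le(\mu,\nu)}
\Big\{\int c\dd\gamma+\lambda\big(|\mu|+|\nu|-2|\gamma|\big)\Big\}.
\end{equation}
We write $\OPT_\lambda$ when $X=\R^k$ and $c(s,t)=\|s-t\|^p$. The empty plan costs
$\lambda(|\mu|+|\nu|)$. Relative to it, matching a unit of mass at $x$ with a unit at $y$
\emph{saves} $2\lambda-c(x,y)$.

\section{Partial Transport Between Signals}

A signal is a pair $(f,\mu)$ with $\mu\in\mathcal{M}_+(\Omega)$ and
$f\in\mathrm{L}^p(\mu;\R^k)$. Let $\mathcal{Q}_p^+(\Omega;\R^k)$ be the set of signals, where
$(f,\mu)=(g,\nu)$ means that $\mu=\nu$ and $f=g$ $\mu$-a.e. Following \cite{liu}, define
\begin{equation}\label{eq:ptl}
\PTLbl((f,\mu),(g,\nu))=\OPT_{\lambda,c_\beta}(\mu,\nu),\qquad
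c_\beta(x,y)=\frac1\beta\|x-y\|^p+\|f(x)-g(y)\|^p .
\end{equation}
We fix Borel representatives of $f$ and $g$ on all of $\Omega$. The choice is immaterial, since
the marginals of a partial plan are dominated by $\mu$ and $\nu$. For
$\mu=\sum_{i=1}^M\delta_{x_i}$ and $\nu=\sum_{j=1}^N\delta_{y_j}$, the \emph{empirical problem}
is to minimize
\begin{equation}\label{eq:emp}
\sum_{i,j}c_\beta(x_i,y_j)\gamma_{ij}+\lambda\Big(M+N-2\sum_{i,j}\gamma_{ij}\Big)
\end{equation}
over nonnegative $M\times N$ matrices whose row and column sums are at most $1$.

The following are Theorems 3.1--3.3 of \cite{liu}.

\begin{theorem}\label{thm:exist}
The infimum defining \eqref{eq:ptl} is attained. The empirical problem has a minimizer with
entries in $\{0,1\}$, and hence with at most one nonzero entry in each row and column.
\end{theorem}

\begin{theorem}\label{thm:metric}
$(\PTLbl)^{1/p}$ is a metric on $\mathcal{Q}_p^+(\Omega;\R^k)$.
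\end{theorem}

The $p$-th root is omitted in the statement in \cite{liu}, but is present in the result that its
proof invokes. It is necessary when $p>1$. On a unit point mass, take the constant signals
$0,v,2v$ with $0<\|2v\|^p\le2\lambda$. The three values of $\PTLbl$ are then $\|v\|^p$, $\|v\|^p$
and $2^p\|v\|^p$.

\begin{theorem}[Main theorem]\label{thm:main}
For all $(f,\mu),(g,\nu)\in\mathcal{Q}_p^+(\Omega;\R^k)$,
\begin{align}
\lim_{\beta\to0}\PTLbl((f,\mu),(g,\nu))
 &=\int_\Omega\big(\|f-g\|^p\wedge2\lambda\big)\dd(\mu\wedge\nu)+\lambda\|\mu-\nu\|_{\TV},
 \label{eq:zero}\\
\lim_{\beta\to\infty}\PTLbl((f,\mu),(g,\nu))&=\OPT_\lambda(f_\#\mu,g_\#\nu).
 \label{eq:infty}
\end{align}
\end{theorem}

The idea for \eqref{eq:zero} is to credit the saving from a match at $x$ to whichever of $\mu$
and $\nu$ is scarcer at $x$. No plan can collect more credit than the plan that leaves
$\mu\wedge\nu$ in place. For small $\beta$ only short moves save anything, and a short move saves
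almost exactly its credit, except on a set that every plan charges very little.

Appendix~\ref{app:prelim} contains two short lemmas. Theorems~\ref{thm:exist} and
\ref{thm:metric} are proved in Appendix~\ref{app:metric}. Theorem~\ref{thm:main} is proved in
Appendix~\ref{app:limits}, which can be read directly after the two lemmas.

\section{Conclusion}

We have proved the three theorems on $\PTL$ directly from the definition. Savings are bounded by
$2\lambda$, so the proofs never use $f\in\mathrm{L}^p(\mu;\R^k)$, $g\in\mathrm{L}^p(\nu;\R^k)$ or
any moment condition. They apply unchanged to Borel signals on a complete separable metric space,
with its metric in place of $\|x-y\|$. They also cover any Borel domain $\Omega\subseteq\R^d$,
after the signals and measures are extended by zero.

\appendix

\section{Notation and Standard Facts}

For fixed signals $(f,\mu)$ and $(g,\nu)$, we write the savings as
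\[
w_\beta=(2\lambda-c_\beta)_+,\qquad
w_\infty(x,y)=\big(2\lambda-\|f(x)-g(y)\|^p\big)_+,\qquad
V_\beta=\sup_{\gamma\in\Pi_\le(\mu,\nu)}\int w_\beta\dd\gamma .
\]
Thus $0\le w_\beta\le w_\infty\le2\lambda$. We use the following facts about finite positive
measures on Polish spaces; see \cite{bogachev} and, for disintegration,
\cite[Theorem 5.3.1]{ags}.
\begin{itemize}
\item \emph{Hahn decomposition.} There is a Borel partition $\Omega=A\cup B$ with $\mu\le\nu$ on
$A$ and $\nu\le\mu$ on $B$. Then $\mu\wedge\nu=\mu|_A+\nu|_B$ and
$\|\mu-\nu\|_{\TV}=|\mu|+|\nu|-2|\mu\wedge\nu|$.
\item \emph{Lusin's theorem.} Given a measure $\alpha$, a Borel map $q$ into $\R^n$ and $\eps>0$,
there is a compact set $K$ such that $\alpha(K^c)\le\eps$ and $q|_K$ is continuous.
\item \emph{Disintegration.} Given a measure $\alpha$ and a Borel map $q$, there is a Borel family
of probability measures $\alpha_s$ such that $\alpha=\int\alpha_s\dd(q_\#\alpha)(s)$ and
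$\alpha_s$ is concentrated on $\{q=s\}$ for $q_\#\alpha$-a.e.\ $s$.
\item \emph{Prokhorov's and the portmanteau theorems} (for Theorem~\ref{thm:exist} only).
A tight sequence with bounded masses has a weakly convergent subsequence. If $\gamma_n\to\gamma$
weakly and $\phi$ is bounded and upper semicontinuous, then
$\limsup_n\int\phi\dd\gamma_n\le\int\phi\dd\gamma$.
\end{itemize}

\section{Preliminary Results for Partial Plans}\label{app:prelim}

\begin{lemma}\label{lem:save}
For every Borel cost $c\ge0$,
\[
\OPT_{\lambda,c}(\mu,\nu)=\lambda(|\mu|+|\nu|)
-\sup_{\gamma\in\Pi_\le(\mu,\nu)}\int(2\lambda-c)_+\dd\gamma .
\]
If $\gamma$ attains the supremum, its restriction to $\{c<2\lambda\}$ is a minimizer in
\eqref{eq:opt}. In particular, $\PTLbl((f,\mu),(g,\nu))=\lambda(|\mu|+|\nu|)-V_\beta$.
\end{lemma}

\begin{proof}
The objective in \eqref{eq:opt} is $\lambda(|\mu|+|\nu|)-\int(2\lambda-c)\dd\gamma$. The last
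integral is at most $\int(2\lambda-c)_+\dd\gamma$, and it takes exactly this value when $\gamma$
is replaced by its restriction to $\{c<2\lambda\}$, which is again a partial plan.
\end{proof}

\begin{lemma}\label{lem:lusin}
For every Borel map $q:\Omega\to\R^n$ and $\eps>0$, there is a compact set $K\subseteq\Omega$
such that $q|_K$ is continuous and $\gamma(\Omega^2\setminus K^2)\le\eps$ for all
$\gamma\in\Pi_\le(\mu,\nu)$.
\end{lemma}

\begin{proof}
Apply Lusin's theorem to $\mu+\nu$, and note that
$\gamma(\Omega^2\setminus K^2)\le\mu(K^c)+\nu(K^c)$.
\end{proof}

\section{Optimal Plans and the Metric Property}\label{app:metric}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Choose partial plans $\gamma_n$ with $\int w_\beta\dd\gamma_n\to V_\beta$. They have mass at most
$|\mu|$ and are tight by Lemma~\ref{lem:lusin}, so we may assume that $\gamma_n\to\gamma$ weakly.
Testing against nonnegative bounded continuous functions of one variable gives
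$\gamma\in\Pi_\le(\mu,\nu)$. Given $\eps>0$, take $K$ from Lemma~\ref{lem:lusin} for $q=(f,g)$.
The function $w_\beta$ is nonnegative, and its restriction to the closed set $K^2$ is continuous.
Hence $w_\beta\one_{K^2}$ is upper semicontinuous, and
\[
\int w_\beta\dd\gamma\ge\int_{K^2}w_\beta\dd\gamma
\ge\limsup_n\int_{K^2}w_\beta\dd\gamma_n\ge V_\beta-2\lambda\eps .
\]
Thus $\gamma$ attains $V_\beta$, and Lemma~\ref{lem:save} gives a minimizer.

The affine function \eqref{eq:emp} attains its minimum at an extreme point $\gamma$ of the
feasible polytope. Regard the entries of $\gamma$ in $(0,1)$ as the edges of a bipartite graph on
the rows and columns. If there is an edge, the graph contains an even cycle or a path between two
leaves. Add $t$ and $-t$ alternately along it. This changes no row or column sum except at those
leaves. The row or column of a leaf has exactly one fractional entry, and so no entry equal to
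$1$; its sum is therefore less than $1$. The perturbed matrix is thus feasible for all small $t$
of either sign, contradicting extremality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
The value \eqref{eq:ptl} is finite, nonnegative and symmetric. For equal signals, the plan
$(\id,\id)_\#\mu$ has cost zero. Conversely, if the value is zero, a minimizer $\gamma$ satisfies
$|\gamma|=|\mu|=|\nu|$, so its marginals are $\mu$ and $\nu$. It also satisfies $x=y$ and
$f(x)=g(y)$ $\gamma$-a.e. Hence $(f,\mu)=(g,\nu)$.

For the triangle inequality, take signals $(f,\mu)$, $(g,\nu)$, $(e,\rho)$ and plans
$\gamma_1\in\Pi_\le(\mu,\nu)$, $\gamma_2\in\Pi_\le(\nu,\rho)$. Write the objective of $\gamma_i$
as $T_i^p+\lambda U_i$. Here $T_i$ is the $\mathrm{L}^p(\gamma_i)$ norm of the distance between
the corresponding graph points in the metric
\[
D((x,s),(y,t))=\big(\beta^{-1}\|x-y\|^p+\|s-t\|^p\big)^{1/p},
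\]
and $U_1=|\mu|+|\nu|-2|\gamma_1|$ and $U_2=|\nu|+|\rho|-2|\gamma_2|$ are the unmatched masses.
Disintegrate each plan over its marginal in the middle variable $y$, and multiply the conditional
probabilities by the density of that marginal with respect to $\nu$. This gives Borel families of
measures $a_y,b_y$ of mass at most $1$ with
\[
\gamma_1(\mathrm{d}x,\mathrm{d}y)=a_y(\mathrm{d}x)\,\nu(\mathrm{d}y),\qquad
\gamma_2(\mathrm{d}y,\mathrm{d}z)=\nu(\mathrm{d}y)\,b_y(\mathrm{d}z).
\]
Let $\sigma=a_y(\mathrm{d}x)\,\nu(\mathrm{d}y)\,b_y(\mathrm{d}z)$. Its $(x,y)$-marginal is at
most $\gamma_1$ and its $(y,z)$-marginal is at most $\gamma_2$, so its $(x,z)$-marginal $\gamma$
belongs to $\Pi_\le(\mu,\rho)$. Write the objective of $\gamma$ as $T^p+\lambda U$ in the same
way. The triangle inequality for $D$ and Minkowski's inequality in $\mathrm{L}^p(\sigma)$ give
$T\le T_1+T_2$. Since $(1-|a_y|)(1-|b_y|)\ge0$,
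\[
|\gamma|=\int|a_y|\,|b_y|\dd\nu(y)\ge|\gamma_1|+|\gamma_2|-|\nu|,
\]
which says that $U\le U_1+U_2$. Minkowski's inequality for the vectors
$(T_1,(\lambda U_1)^{1/p},0)$ and $(T_2,0,(\lambda U_2)^{1/p})$ now yields
\[
(T^p+\lambda U)^{1/p}\le(T_1^p+\lambda U_1)^{1/p}+(T_2^p+\lambda U_2)^{1/p}.
\]
Taking the infimum over $\gamma_1$ and $\gamma_2$ completes the proof.
\end{proof}

\section{The Two Limits in $\beta$}\label{app:limits}

By Lemma~\ref{lem:save}, proving Theorem~\ref{thm:main} amounts to finding the limits of
$V_\beta$.

\begin{proof}[Proof of \eqref{eq:zero}]
Let $h=(2\lambda-\|f-g\|^p)_+$ and $H=\int h\dd(\mu\wedge\nu)$. Since
$\|f-g\|^p\wedge2\lambda=2\lambda-h$, the right side of \eqref{eq:zero} is
$\lambda(|\mu|+|\nu|)-H$. So we must show that $V_\beta\to H$. As $w_\beta(x,x)=h(x)$, the plan
$(\id,\id)_\#(\mu\wedge\nu)$ gives $V_\beta\ge H$.

For the upper bound, take the Hahn decomposition $\Omega=A\cup B$ and define
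\[
u(x,y)=h(x)\one_A(x)+h(y)\one_B(y).
\]
Then $u\ge0$, $u=w_\infty$ on the diagonal, and every partial plan $\gamma$ satisfies
\[
\int u\dd\gamma\le\int_Ah\dd\mu+\int_Bh\dd\nu=H .
\]
Given $\eps>0$, take $K$ from Lemma~\ref{lem:lusin} for $q=(f,g,\one_A)$. The restrictions of $u$
and $w_\infty$ to $K^2$ are continuous, so $E=\{(x,y)\in K^2:w_\infty\ge u+\eps\}$ is compact.
It misses the diagonal, so there is $\delta>0$ with $\|x-y\|\ge\delta$ on $E$. Let
$\beta\le\delta^p/(2\lambda)$. Then $w_\beta=0$ on $E$, while $w_\beta\le w_\infty<u+\eps$ on
$K^2\setminus E$. Therefore
\begin{equation}\label{eq:key}
w_\beta\le u+\eps+2\lambda\one_{\Omega^2\setminus K^2}\qquad\text{on }\Omega^2 .
\end{equation}
Integrating against an arbitrary partial plan gives $V_\beta\le H+\eps(|\mu|+2\lambda)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:infty}]
As $\beta\uparrow\infty$ we have $w_\beta\uparrow w_\infty$. Exchanging two suprema and using
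monotone convergence,
\[
\lim_{\beta\to\infty}V_\beta
=\sup_{\gamma\in\Pi_\le(\mu,\nu)}\ \sup_{\beta>0}\int w_\beta\dd\gamma
=\sup_{\gamma\in\Pi_\le(\mu,\nu)}\int\big(2\lambda-\|s-t\|^p\big)_+
 \dd\big((f\times g)_\#\gamma\big)(s,t),
\]
where $(f\times g)(x,y)=(f(x),g(y))$. By Lemma~\ref{lem:save} on $\R^k$, it remains to check that
the measures $(f\times g)_\#\gamma$ are exactly the elements of $\Pi_\le(f_\#\mu,g_\#\nu)$. They
clearly belong to this set. Conversely, given $\eta$ in this set, disintegrate $\mu$ along $f$
and $\nu$ along $g$, and put
\[
\gamma=\int\mu_s\otimes\nu_t\dd\eta(s,t).
\]
Its first marginal is $\int\mu_s\dd(\pi_{1\#}\eta)(s)\le\int\mu_s\dd(f_\#\mu)(s)=\mu$, and
likewise its second is at most $\nu$. For $\eta$-a.e.\ $(s,t)$, the probability measure
$\mu_s\otimes\nu_t$ is concentrated on $\{f\times g=(s,t)\}$. Hence $(f\times g)_\#\gamma=\eta$.
\end{proof}

\end{document}
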